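# Constant-Step Extragradient Methods for Generalized Variational Inequalities in 2-Uniformly Smooth Spaces with Power-Type Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable generalized variational inequalities on sunny nonexpansive retracts of a 2-uniformly smooth Banach space whose modulus of convexity is of power type. We prove that a reflected extragradient method with a small constant step converges weakly for every Lipschitz accretive operator. No strong or inverse strong accretivity is needed. We also prove weak convergence of the forward-reflected-backward method, for small constant steps, when the operator has a bounded Lipschitz derivative. Both results come from a Hölder estimate for perturbed resolvent iterations of an arbitrary $m$-accretive operator with a zero. In contrast, Tseng's method can be unbounded in every $\ell_p$, $1<p<\infty$, $p\ne2$, for an operator that is Lipschitz on the space and accretive on the constraint set.

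## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hilbert space, and let $A$ be monotone and $L$-Lipschitz. If the variational inequality for $A$ on $C$ is solvable, then Korpelevich's extragradient method [1],
$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n),\tag{1.1}$$
converges weakly to a solution for every fixed $\lambda\in(0,1/L)$. Its advantage over the projected gradient method is that monotonicity alone suffices.

Aoyama, Iiduka and Takahashi [2] posed the following Banach space version of the problem. Here $J$ is the normalized duality mapping.

*Problem 1.* Given a closed convex subset $C$ of a smooth Banach space $X$ and an accretive mapping $A:C\to X$, find $x^*\in C$ with
$$\langle Ax^*,J(x-x^*)\rangle\ge0\qquad(x\in C).\tag{1.2}$$

We denote the solution set by $S(C,A)$. Yao, Liou, Li and Lin [3] asked whether extragradient methods extend to this problem. In uniformly convex, 2-uniformly smooth spaces with weakly sequentially continuous $J$, they proved convergence of an anchored scheme when $A$ is $\alpha$-strongly accretive and the step is of order $\alpha/L^2$.

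The results of [2, 4] require inverse strong accretivity. Regularized schemes such as [5] allow merely accretive operators but use vanishing steps. Results for monotone mappings from $X$ to $X^*$, such as [6], concern a different problem. These works leave the following question.

*Question 1.* Can an extragradient method with a constant step solve Problem 1 when $A$ is merely accretive and Lipschitz?

Let $Q_C$ be a sunny nonexpansive retraction of $X$ onto $C$. Starting from $x_0\in C$, we consider
$$y_n=Q_C(x_{n-1}-\lambda Au_n),\qquad x_n=y_n-\lambda(Ay_n-Au_n),\qquad n\ge1,\tag{1.3}$$
with three choices of the predictor $u_n$.

- **(T)** $u_n=x_{n-1}$. This is Tseng's method [7]. It needs $A$ to be defined outside $C$.
- **(F)** $u_1=x_0$ and $u_n=y_{n-1}$. This is the forward-reflected-backward method of Malitsky and Tam [8], namely $y_{n+1}=Q_C(y_n-2\lambda Ay_n+\lambda Ay_{n-1})$.
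- **(R)** $u_1=u_2=x_0$ and $u_n=Q_C(2y_{n-1}-y_{n-2})$. This combines Tseng's correction with Malitsky's reflection [9]. Like (1.1), it uses two retractions and two values of $A$ on $C$ per step.

Suppose that $X$ is 2-uniformly smooth with power-type convexity and that Problem 1 is solvable. We prove that (R) converges weakly whenever $\lambda L$ is below a constant depending only on $X$. This answers Question 1 in such spaces. They include $L^p$, $W^{m,p}$ and the Schatten classes $S_p$ for $2\le p<\infty$, together with their closed subspaces and quotients. We also prove weak convergence of (F), for small constant steps, when $A$ has a bounded Lipschitz derivative.

The Hilbert space theory rests on a relative error bound for $y_n-x_n$, as in the work of Solodov and Svaiter [10]. That bound is insufficient here: we show that (T) can diverge in $\ell_p$, $p\ne2$, when $A$ is Lipschitz on $X$ and accretive on $C$. Our replacement is Lemma 3.1, a nonlinear analogue of a parabolic Schauder estimate. It controls the oscillation of $x_n-x_{n-1}$ by the oscillation of $y_n-x_n$.

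The proof of that lemma repeats, over many scales, a uniform convexity argument of the kind used by Bruck [11]. The passage to weak convergence uses almost-orbits, an idea of Miyadera and Kobayasi [12].

We do not treat uniformly convex spaces without a power-type modulus, method (F) for general Lipschitz operators, or the literal Banach space analogue of (1.1). The admissible step constant is not computed.

## 2. Preliminaries

All spaces are real. Except in Theorem 3.5, $X$ is 2-uniformly smooth and its modulus of convexity is at least $c_X\varepsilon^p$, where $c_X>0$ and $p\ge2$. By [13], there is $\kappa\ge1$ such that
$$\|a+b\|^2\le\|a\|^2+2\langle b,Ja\rangle+\kappa\|b\|^2.\tag{2.1}$$
The constants in $\lesssim$ and $O(\cdot)$ depend only on $X$. For vectors, $O(\cdot)$ refers to the norm.

**Lemma 2.1** (see [14]). *If $\|a\|,\|b\|\le\ell$, then $\|a-b\|^p\lesssim\ell^{p-2}\langle a-b,Ja-Jb\rangle$. In particular,*
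$$\|a-b\|\lesssim\ell^{1-1/p}\|Ja-Jb\|^{1/p}.\tag{2.2}$$

**Lemma 2.2.** *The mapping $J$ is $\kappa$-Lipschitz, and for all $w,b,\xi\in X$,*
$$\|w\|^2+2\langle b,J(w+\xi)\rangle+\kappa^{-1}\|J(w+b)-J(w+\xi)\|^2\le\|w+b\|^2+\kappa\|\xi\|^2.\tag{2.3}$$

*Proof.* Convexity and (2.1) give
$$\|a'\|^2+2\langle a+h-a',Ja'\rangle\le\|a+h\|^2\le\|a\|^2+2\langle h,Ja\rangle+\kappa\|h\|^2.$$
Optimizing over $h$, we obtain
$$\|a\|^2\ge\|a'\|^2+2\langle a-a',Ja'\rangle+\kappa^{-1}\|Ja-Ja'\|^2.$$
Adding the same inequality with $a,a'$ exchanged gives the Lipschitz bound. For (2.3), take $a=w+b$ and $a'=w+\xi$, and apply (2.1) to $w=a'-\xi$. □

**Lemma 2.3.** *Let $\bar z$ lie on the segment $[u,q]$. Suppose that*
$$\|z-u\|\le\|\bar z-u\|+\eta,\qquad\|z-q\|\le\|\bar z-q\|+\eta,$$
*where $\eta>0$. If $\ell\ge\max\{\|\bar z-u\|,\eta\}$, then $\|z-\bar z\|\lesssim\ell^{1-1/p}\eta^{1/p}$.*

*Proof.* Put $\ell_0=\|\bar z-u\|$. A unit functional $f$ norming $q-u$ satisfies $f(\bar z-u)=\ell_0$ and $f(z-u)\ge\ell_0-\eta$. Thus $z-u$ and $\bar z-u$ have norm at most $\ell_0+\eta$, while their midpoint has norm at least $\ell_0-\eta/2$. Apply the bound on the modulus of convexity. □

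*Remark 2.4.* The space $\ell_2(X)$ satisfies (2.1), and its modulus of convexity is equivalent to that of $X$ [15]. Hence Lemmas 2.1–2.3 hold in every weighted $\ell_2$-sum of copies of $X$, with constants independent of the weights.

An operator $M\subset X\times X$ is *accretive* if $\langle v-v',J(y-y')\rangle\ge0$ whenever $v\in My$ and $v'\in My'$. It is *$m$-accretive* if, in addition, $I+M$ is onto. All resolvents $(I+tM)^{-1}$, $t>0$, are then nonexpansive mappings of $X$.

For $y\in C$, put
$$\mathcal N(y)=\{\nu\in X:\langle\nu,J(z-y)\rangle\le0\text{ for all }z\in C\}.$$

**Lemma 2.5** (see [2]). *If $Q_C$ is a sunny nonexpansive retraction of $X$ onto the closed convex set $C$, then $y=Q_Cx$ if and only if $y\in C$ and $x-y\in\mathcal N(y)$.*

Let $A:C\to X$ be accretive and $L$-Lipschitz, and let $0<\lambda L<1$. Then $y\mapsto Q_C(x-\lambda Ay)$ is a contraction of $C$ for every $x\in X$. Consequently,
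$$M=\lambda A+\mathcal N\tag{2.4}$$
is $m$-accretive, and $M^{-1}0=S(C,A)$.

**Lemma 2.6** (see [16]). *Let $M$ be an $m$-accretive operator with a zero in a uniformly convex space with Fréchet differentiable norm. Then every orbit of $R=(I+M)^{-1}$ converges weakly to a zero of $M$.*

## 3. Main Results

We begin with the Hölder estimate. Fix integers $N$ and $K\ge1$, and put $\omega=(1+K^{-2})^{-2}$. Let $Y$ be the space of sequences $u=(u_n)_{n\le N}$ in $X$ with
$$\|u\|^2=(1-\omega)\sum_{n\le N}\omega^{N-n}\|u_n\|^2<\infty.\tag{3.1}$$
The shift $(\tau u)_n=u_{n-1}$ satisfies $\|\tau\|\le1+K^{-2}$, so $\|\tau^r\|\le3$ for $0\le r\le K$. The same bounds hold for the shift on $Y^*$. The duality mapping of $Y$ acts coordinatewise and commutes with $\tau$. Operators on $X$ will also act coordinatewise.

Fix an integer $s\ge8p$, put $\gamma=s^{-2}$, and define
$$[u]=\max_{1\le r\le K}r^{-\gamma}\|\tau^ru-u\|.$$

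**Lemma 3.1.** *Let $M$ be $m$-accretive in $X$ with $0\in M0$. Let $x,\delta,e\in Y$ and $v=\tau x-x$. If $v+e\in M(x+\delta)$, then*
$$[v]\lesssim[\delta]+K^{-\gamma}\|v\|+K^2\|e\|.\tag{3.2}$$

*Proof.* Let $m$ be a large integer, to be fixed at the end in terms of $X$. The implied constants below do not depend on $m$. Put
$$m_j=m^{s^j},\qquad G=[v]+m\big([\delta]+K^{-\gamma}\|v\|\big)+K^2\|e\|.$$
We may assume that $G>0$. Our aim is to prove
$$\|(\tau^r-I)^2x\|\lesssim m^{-1/s}Gr^{1+\gamma}\qquad(1\le r\le K).\tag{3.3}$$
If $rm_1>K$, the left side is $\lesssim r\|v\|\le m^{1/s-1}Gr^{1+\gamma}$, which suffices. Otherwise, put $k_j=rm_j$ and let $l\ge1$ be maximal with $k_l\le K$. After dilating $x,\delta,e$ and the graph of $M$, we may assume that $Gr^{1+\gamma}=1$.

Set $\bar v_j=(\tau^{k_j}x-x)/k_j$ for $1\le j\le l$, and set $\bar v_{l+1}=0$. For $0\le j\le l$ and integers $0\le\rho,\rho'\le k_j$, we have
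$$\|\tau^\rho x-x-\rho\bar v_{j+1}\|\lesssim\frac\rho r\,m_{j+1}^\gamma,\qquad\|\tau^\rho\delta-\tau^{\rho'}\delta\|\le\frac{2m_j^\gamma}{r}.\tag{3.4}$$
The second bound is immediate. For the first, write $\tau^\rho x-x=\sum_{i<\rho}\tau^iv$. If $j<l$, then $\bar v_{j+1}$ is the mean of $\tau^iv$ over $i<k_{j+1}$, and each of these vectors is within $Gk_{j+1}^\gamma=m_{j+1}^\gamma/r$ of $v$. If $j=l$, use $\|v\|\le GK^\gamma\le m_{l+1}^\gamma/r$.

Call $z\in Y$ a *$(\rho,\eta)$-solution* if
$$\tau z-z+g\in M(z+\tau^\rho\delta)\quad\text{for some }g\text{ with }\|g\|\le\eta/r^2.$$

*Step 1: removing the mean velocity.* We claim that, for each $j=l,\dots,0$, there are $a\in Y$ and $(\rho,1/m_j)$-solutions $z^\rho$ such that
$$\|z^\rho-(a+\tau^\rho x-\rho\bar v_{j+1})\|\le1/m_j\qquad(0\le\rho\le k_j).\tag{3.5}$$
For $j=l$, take $a=0$ and $z^\rho=\tau^\rho x$. This is allowed because $\|\tau^\rho e\|\le3/K^2\le1/(m_lr^2)$.

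Suppose that the claim holds for some $j\ge1$. Write $t=m_{j-1}$, so that $m_j=t^s$ and $m_{j+1}^\gamma=t$. Fix $\rho\le k_{j-1}$ and put
$$q=z^{k_j},\qquad\theta=\frac{k_{j-1}-\rho}{k_j}\le t^{1-s},\qquad\bar z=z^\rho+\theta(q-z^\rho),\qquad d=\|q-z^\rho\|.$$
By (3.4) and (3.5),
$$d\lesssim t^{s+1},\qquad\|z^\rho-z^0\|\lesssim t^2,\qquad q-z^0=k_j(\bar v_j-\bar v_{j+1})+O(t^{-s}).$$
With $a'=a+k_{j-1}(\bar v_j-\bar v_{j+1})$, it follows that
$$\bar z=a'+\tau^\rho x-\rho\bar v_j+O(t^{3-s}).$$
For large $m$, it therefore suffices to find a $(\rho,1/t)$-solution within $O(t^{-2})$ of $\bar z$. If $d\le t^{s/2}$, then $z^\rho$ itself will do.

Assume that $d>t^{s/2}$, and put $\mu=r^{-2}$. Since $K^{-2}<\mu$, the mapping
$$z\mapsto\Big(I+\frac{M}{1+\mu}\Big)^{-1}\Big(\frac{\tau z+\mu\bar z}{1+\mu}+\tau^\rho\delta\Big)-\tau^\rho\delta$$
is a contraction of $Y$. Its fixed point satisfies
$$\tau z-z+\mu(\bar z-z)\in M(z+\tau^\rho\delta).\tag{3.6}$$
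Let $z'$ be a $(\rho',t^{-s})$-solution with error $g$. Apply (2.3) with
$$w=z-z',\qquad\xi=\tau^\rho\delta-\tau^{\rho'}\delta,\qquad b=\frac{\tau w-w+\mu(\bar z-z)-g}{1+\mu}.$$
The pairing in (2.3) is nonnegative by accretivity. If $w\ne0$, we get $\|w\|\le\|w+b\|+\kappa\|\xi\|^2/\|w\|$. Since
$$(1+\mu)(w+b)=\tau w+\mu(\bar z-z')-g$$
and $r^2/K^2\le t^{-2s}$, this gives
$$(1-t^{-2s})\|z-z'\|\le\|\bar z-z'\|+t^{-s}+\frac{2\kappa r^2\|\xi\|^2}{\|z-z'\|}.\tag{3.7}$$

For $z'=z^\rho$ we have $\xi=0$. For $z'=q$ we have $r\|\xi\|\le2t$. In that case, either $\|z-q\|\le d/2\le\|\bar z-q\|$, or the last term of (3.7) is $O(t^{2-s/2})$. Hence
$$\|z-z'\|\le\|\bar z-z'\|+O(t^{2-s/2})\qquad(z'=z^\rho,\ q).$$
Also $\|\bar z-z^\rho\|=\theta d\lesssim t^2$. Lemma 2.3 now yields
$$\|z-\bar z\|\lesssim t^{2-s/(2p)}\le t^{-2}.$$
By (3.6), $z$ is a $(\rho,1/t)$-solution when $m$ is large. This proves the claim.

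*Step 2: second differences.* Use the family at level $j=0$, and put $w=z^r-z^0$. Then
$$w=\tau^rx-x-r\bar v_1+O(1/m),\qquad\|w\|\lesssim m^{1/s}.\tag{3.8}$$
Let $g$ be the difference of the two errors, and let $\xi=\tau^r\delta-\delta$. We have $\|g\|\le2/(mr^2)$ and $\|\xi\|\le1/(mr)$. Accretivity and (2.3), with $b=\tau w-w+g$, give
$$\kappa^{-1}\|J(\tau w+g)-J(w+\xi)\|^2\le\|\tau w+g\|^2-\|w\|^2+\kappa\|\xi\|^2\lesssim m^{2/s-1}r^{-2}.$$
Since $J$ is Lipschitz, $\|\tau Jw-Jw\|\lesssim m^{1/s-1/2}/r$. Summing $r$ shifts gives $\|J\tau^rw-Jw\|\lesssim m^{1/s-1/2}$. By (2.2),
$$\|(\tau^r-I)w\|\lesssim m^{1/s-1/(2p)}\le m^{-1/s}.$$
Moreover,
$$r\|(\tau^r-I)\bar v_1\|=\frac1{m_1}\Big\|\sum_{i<r}\tau^i(\tau^{k_1}-I)v\Big\|\le3m_1^{\gamma-1}.$$
Together with (3.8), these bounds prove (3.3).

*Step 3: first differences.* We return to the original scale and use Marchaud's classical argument. Put $V_r=(\tau^r-I)x/r$. Then $V_1=v$ and
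$$2(V_{2r}-V_r)=(\tau^r-I)V_r=(\tau^r-I)^2x/r.$$
For dyadic $r\le K$, summing (3.3) shows that $\|v-V_r\|$ and $\|(\tau^r-I)V_r\|$ are both $\lesssim m^{-1/s}Gr^\gamma$. So is $\|\tau^rv-v\|$. Binary expansion extends the last bound to every $r\le K$, and hence $[v]\lesssim m^{-1/s}G$. Fixing $m$ large enough gives $[v]\le G/2$, which proves (3.2). □

The next lemma is needed only for (F). It transfers a normal vector along a chord that is almost tangent to $C$.

**Lemma 3.2.** *Let $C$ be a closed convex sunny nonexpansive retract of $X$. Let $y,y',z\in C$ and $\nu\in\mathcal N(y')$ all have norm $O(1)$. If $\langle\nu,J(y'-y)\rangle\le\eta$, then*
$$\langle\nu,J(z-y)\rangle\lesssim\eta^{1/(p+1)}.$$

*Proof.* We may assume that $0<\eta\le1/2$. Put $d=\|y-y'\|$. If $d\le\eta^{1/(p+1)}$, use $\langle\nu,J(z-y')\rangle\le0$ and the Lipschitz continuity of $J$.

Otherwise, set $\bar w=y'+\eta(y-y')$ and $w=Q_C(\bar w+\eta\nu)$. Since $Q_C(y'+\eta\nu)=y'$, we have $\|w-y'\|\le\eta d$. By (2.1),
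$$\|w-y\|\le\|(1-\eta)(y'-y)+\eta\nu\|\le(1-\eta)d+O(\eta^2/d).$$
Lemma 2.3 shows that $\zeta=(\bar w-w)/\eta$ satisfies $\|\zeta\|\lesssim(\eta/d)^{1/p}\le\eta^{1/(p+1)}$.

Now test $\bar w+\eta\nu-w\in\mathcal N(w)$ at the point $y'+\eta(z-y')\in C$. This gives $\langle\nu+\zeta,J(z-y+\zeta)\rangle\le0$. The Lipschitz continuity of $J$ finishes the proof. □

We now come to the main result.

**Theorem 3.3.** *Let $X$ be a 2-uniformly smooth Banach space with modulus of convexity of power type. There is $c>0$, depending only on $X$, with the following property.*

*Let $C$ be a closed convex sunny nonexpansive retract of $X$, and let $A:C\to X$ be accretive and $L$-Lipschitz. Let $x^*\in S(C,A)$, $x_0\in C$ and $D>0$ satisfy $\|x_0-x^*\|\le D$. Generate (1.3) with $\lambda>0$ under one of the following conditions:*

(i) *the predictor is* (R) *and $\lambda L\le c$;*

(ii) *the predictor is* (F), *$A$ extends to a Fréchet differentiable mapping near $C$ whose derivative on $C$ is bounded by $L$ and $H$-Lipschitz, and*
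$$\lambda\max\{L,\ HD,\ \|Ax^*\|/D\}\le c.$$

*Then $\{x_n\}$ and $\{y_n\}$ converge weakly to the same point of $S(C,A)$, and*
$$\sum_{N/2<n\le N}\|x_n-x_{n-1}\|^2\lesssim D^2\log N\qquad(N\ge2).\tag{3.9}$$

*Proof.* After translating and dilating, assume that $x^*=0$ and $D=1$. The implied constants below do not depend on $c$, provided $c$ is small. Let $M$ be given by (2.4), and put $R=(I+M)^{-1}$.

Set $x_n=0$ for $n<0$ and $y_n=0$ for $n\le0$, and define
$$v_n=x_{n-1}-x_n,\qquad\delta_n=y_n-x_n.$$
For $n\ge1$, Lemma 2.5 gives
$$\nu_n:=v_n-\lambda Ay_n=x_{n-1}-\lambda Au_n-y_n\in\mathcal N(y_n).\tag{3.10}$$
Thus $v_n+e_n\in M(x_n+\delta_n)$ for every $n$, where $e_0=-v_0$ and all other $e_n$ vanish.

In Steps 1–3 we assume that
$$\|x_n\|\le2\qquad(n<N).\tag{3.11}$$
Step 4 will remove this assumption. Since $Q_C(-\lambda A0)=0$, we have $\|y_n\|\le\|x_{n-1}\|+c\|u_n\|$. For $c\le1/9$, induction gives
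$$\|y_n\|\le3,\qquad\|u_n\|\le9,\qquad\|\delta_n\|\le12c\qquad(1\le n\le N).\tag{3.12}$$

*Step 1: weighted estimates.* For $N\ge2$, use the norm (3.1) with
$$K=K_N=\max\big\{1,\big\lfloor(N/(40\log N))^{1/2}\big\rfloor\big\}.$$
The coordinates $n\le N/2$ of a sequence bounded by $O(1)$ contribute $O(N^{-10})$ to its norm. We prove by induction on $N$ that
$$\|v\|+\|\delta\|\lesssim K^{-1},\qquad[v]+[\delta]\lesssim K^{-1-\gamma},\tag{3.13}$$
$$\|x_N-x_{N-r}\|+\|y_N-y_{N-r}\|\le\Gamma(r/K)^\gamma\qquad(r\ge1),\tag{3.14}$$
where $\Gamma$ depends only on $X$. These bounds are trivial for bounded $N$, and (3.14) is trivial for $r>K$. So let $N$ be large and $r\le K$.

In case (i), $\|\delta_n\|\le c\|y_n-2y_{n-1}+y_{n-2}\|$ for $n\ge3$. Since $(I-\tau)^2y=(\tau-I)v+(I-\tau)^2\delta$, absorbing the last term gives
$$[\delta]\lesssim\|\delta\|\lesssim c[v]+N^{-10}.\tag{3.15}$$

In case (ii), put $d=(I-\tau)y=-v+(I-\tau)\delta$. The bound $\|\delta_n\|\le c\|d_n\|$ for $n\ge2$ gives $\|d\|+\|\delta\|\lesssim\|v\|+N^{-10}$. Integrating the derivative of $A$ along segments, we obtain, for $N/2<n\le N$,
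$$\|\delta_n-\delta_{n-r}\|\le c\|d_n-d_{n-r}\|+c\|d_n\|\max_{i=n-1,n}\|y_i-y_{i-r}\|.$$
The maximum is $\lesssim\Gamma(r/K)^\gamma$. For $i<N$ this is the induction hypothesis. For $i=N$ it follows from the two preceding indices and the recursion
$$y_i=Q_C(y_{i-1}-2\lambda Ay_{i-1}+\lambda Ay_{i-2}).$$
Require $c\Gamma\le1$. Since $[d]\lesssim[v]+[\delta]$, we conclude that
$$[\delta]\lesssim c[v]+K^{-\gamma}\|v\|+N^{-10},$$
with a constant independent of $\Gamma$. By (3.15), this also holds in case (i).

For small $c$, Lemma 3.1 now gives
$$[v]+[\delta]\lesssim K^{-\gamma}\|v\|+N^{-9}.$$
Comparing $v$ with the mean of $v,\tau v,\dots,\tau^{r-1}v$, we also have
$$\|v\|\le4\|x\|/r+(r-1)^\gamma[v].$$
Take $r=\lceil c_1K\rceil$, with $c_1>0$ small and depending only on $X$. This gives $\|v\|\lesssim K^{-1}$, and (3.13) follows.

To prove (3.14), fix any $r\le K$ and put $w_n=x_n-x_{n-r}$. For $n>r$, (2.3) gives
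$$\|w_n\|^2+2\langle v_n-v_{n-r},J(y_n-y_{n-r})\rangle\le\|w_{n-1}\|^2+\kappa\|\delta_n-\delta_{n-r}\|^2,\tag{3.16}$$
and the pairing is nonnegative. The last $K^2$ weights in (3.1) are comparable to $K^{-2}$. Hence one of the last $K^2$ indices satisfies $\|w_n\|\lesssim\|w\|\lesssim r/K$. Summing (3.16) from that index yields
$$\|w_N\|\lesssim r/K+K[\delta]r^\gamma\lesssim(r/K)^\gamma.$$
Also $\|\delta_N-\delta_{N-r}\|\lesssim K[\delta]r^\gamma$. These constants do not depend on $\Gamma$, so choosing $\Gamma$ large closes the induction.

*Step 2: unweighted estimates.* Put $\alpha=1/(4p+4)$ and $k=\lfloor N^{1/2-\alpha}\rfloor$. The interval $I_N=(N/4,N]$ is covered by $O(\log N)$ blocks $(N'-K_{N'}^2,N']$ with $N'\in I_N$. For large $N$ and $1\le r\le k$, (3.13) therefore gives
$$\sum_{I_N}\big(\|v_n\|^2+\|\delta_n\|^2\big)\lesssim\log N,\qquad\sum_{I_N}\|\delta_n-\delta_{n-r}\|^2\lesssim(k/K)^{2\gamma}\log N\lesssim N^{-\alpha\gamma}.\tag{3.17}$$
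In case (i), (3.15) also gives $\sum_{I_N}\|\delta_n\|^2\lesssim N^{-\alpha\gamma}$.

*Step 3: comparison with the resolvent.* Let $N$ be large and $N/3\le n_1\le n_2\le N-k$. Suppose that $\|z_{n_1}\|\le2$ and $z_n=Rz_{n-1}$ for $n>n_1$. We claim that
$$\|x_{n_2}-z_{n_2}\|^2\le\|x_{n_1}-z_{n_1}\|^2+O(N^{-\alpha\gamma}).\tag{3.18}$$
Since $v_n':=z_{n-1}-z_n\in Mz_n$, inequality (2.3) gives
$$\|x_n-z_n\|^2\le\|x_{n-1}-z_{n-1}\|^2+\kappa\|\delta_n\|^2.\tag{3.19}$$
This proves (3.18) in case (i).

In case (ii), we first remove the slowly varying part of $\delta$. Put $a_n=\lambda Ay_n$, so that $\delta_n=a_n-a_{n-1}$, and define
$$\bar\delta_n=k^{-2}\sum_{i=1}^{k}\sum_{j=0}^{k-1}\delta_{n+i-j},\qquad\Delta a_n=a_{n+k}-2a_n+a_{n-k}.$$
Telescoping and (3.17) show that
$$\|\bar\delta_n\|\lesssim1/k,\qquad\bar\delta_n-\bar\delta_{n-1}=k^{-2}\Delta a_n,\qquad\sum_{n=n_1}^{n_2}\|\delta_n-\bar\delta_n\|^2\lesssim N^{-\alpha\gamma}.\tag{3.20}$$
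For $n_1<n\le n_2$, apply (2.3) with $w=w_n:=x_n+\bar\delta_n-z_n$, with $\xi=\delta_n-\bar\delta_n$, and with
$$b=b_n:=w_{n-1}-w_n=v_n-v_n'+k^{-2}(\Delta\nu_n-\Delta v_n).$$
The relevant functional is $j_n=J(y_n-z_n)$. The accretivity of $A$ and the definition of $\mathcal N$ give $\langle v_n-v_n',j_n\rangle\ge\langle\nu_n,j_n\rangle\ge0$. Since $k\ge2$, it follows that
$$\langle b_n,j_n\rangle\ge k^{-2}\langle\nu_{n+k}+\nu_{n-k}-\Delta v_n,j_n\rangle.\tag{3.21}$$

Let $\eta_n=\langle v_n-v_{n-k},J(y_n-y_{n-k})\rangle$. By (3.10), $\eta_n$ bounds both of the nonnegative numbers
$$\langle\nu_n,J(y_n-y_{n-k})\rangle,\qquad\langle\nu_{n-k},J(y_{n-k}-y_n)\rangle.$$
By (3.16) and (3.17), $\sum_{N/3<n\le N}\eta_n\lesssim1$. The vectors $\nu_n$ are $O(1)$ because $\lambda\|A0\|\le c$. Lemma 3.2 and (3.21) therefore give
$$-\langle b_n,j_n\rangle\lesssim k^{-2}\big(\eta_n^{4\alpha}+\eta_{n+k}^{4\alpha}+\|\Delta v_n\|\big).$$
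By Hölder's inequality, the sum of the right side over $n$ is
$$\lesssim k^{-2}\big(N^{1-4\alpha}+\sqrt{N\log N}\big)\lesssim N^{-2\alpha}.$$
Summing (2.3) and using (3.20) proves (3.18).

*Step 4: boundedness.* We prove (3.11) for every $N$ by induction. Let $N_1$ be a large constant depending only on $X$, and decrease $c$ so that $144\kappa c^2N_1\le1$. Inequality (3.19) holds for all $n\ge1$ with $z_n\equiv0$. Together with (3.12), it gives $\|x_n\|^2\le2$ for $n\le N_1$.

Let $N>N_1$ satisfy (3.11). Apply (3.18), with $z_n\equiv0$, on $[\lceil N/2\rceil,N-k]$. Then apply it on successive earlier intervals $[\lceil n/2\rceil,n]$, using $\lfloor3n/2\rfloor$ in place of $N$, until an index at most $N_1$ is reached. The errors sum geometrically. Using (3.14) for the last $k$ steps, we obtain
$$\|x_N\|\le\big(2+O(N_1^{-\alpha\gamma})\big)^{1/2}+\Gamma(k/K)^\gamma\le2,$$
provided $N_1$ was chosen large enough. Thus all the preceding estimates hold, and (3.9) follows from (3.17).

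*Step 5: weak convergence.* Summing (3.18) over dyadic intervals gives the almost-orbit property
$$\varepsilon_n:=\sup_{i\ge0}\|x_{n+i}-R^ix_n\|\longrightarrow0.\tag{3.22}$$
By Lemma 2.6, $R^ix_n$ converges weakly, as $i\to\infty$, to some $q_n\in S(C,A)$. Every weak cluster point of the bounded sequence $\{x_i\}$ lies within $\varepsilon_n$ of $q_n$. So there is only one such point, and it belongs to the closed set $S(C,A)$.

Finally, $\|\delta_n\|\le\|y_n-y_{n-1}\|+\|y_{n-1}-y_{n-2}\|\to0$ by (3.14). Hence $\{y_n\}$ has the same weak limit. □

*Remark 3.4.* (1) By (3.9) and (3.10), some $n\le N$ satisfies
$$\langle Ay_n,J(x-y_n)\rangle\ge-O\Big(\frac D\lambda\sqrt{\frac{\log N}{N}}\Big)\|x-y_n\|\qquad(x\in C).$$

(2) If $A$ is $\alpha$-strongly accretive, as in [3], then $R$ is a strict contraction and (3.22) gives strong convergence. The step in case (i) does not depend on $\alpha$, and no weak continuity of $J$ is needed.

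(3) If $A$ is the restriction of an $L$-Lipschitz affine mapping of $X$, then $H=0$ and $D$ may be taken arbitrarily large. Condition (ii) then reduces to $\lambda L\le c$.

In a Hilbert space, (T) converges weakly for $0<\lambda L<1$ whenever $A$ is $L$-Lipschitz on the space, monotone on $C$, and the problem is solvable. This follows from [10]. The next theorem shows that this statement fails in every other $\ell_p$ with $1<p<\infty$.

**Theorem 3.5.** *Let $1<p<\infty$, $p\ne2$, and let $\lambda,L>0$ satisfy $\lambda L<1$. There are a coordinate subspace $C$ of $\ell_p$, a point $x_0\in C$, and an $L$-Lipschitz mapping $A:\ell_p\to\ell_p$, accretive on $C$ and with $A0=0$, for which* (1.3) *with predictor* (T) *is unbounded.*

*Proof.* By scaling, assume that $L=6$. Put $q=\min\{p,2\}$. Choose unit vectors $h,h'\in\ell_p^2$ such that
$$\|ah+wh'\|\ge(|a|^q+|w|^q)^{1/q}.\tag{3.23}$$
For $p<2$, take the coordinate vectors. For $p>2$, take $2^{-1/p}(1,\pm1)$.

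Let $Z$ be the $\ell_p$-sum of the spaces $\ell_p^{2^j}$, $j\ge2$. Put $B=I-U$, where $U$ is the cyclic shift in each block. Identify $\ell_p$ with $\ell_p^2\oplus_pZ\oplus_pZ$, and let $C=\{(g,z,0)\}$. Then $Q_C$ is the coordinate projection. Define
$$A(g,z,t)=\big(g-\|g\|h+f(z,t)h',\ Bz,\ z\big),$$
where $f$ is a real 1-Lipschitz function with $f(z,0)=0$, to be chosen. This mapping is 6-Lipschitz. It is accretive on $C$, because $g\mapsto\|g\|h$ and $U$ are nonexpansive and $J(C)$ annihilates the third summand.

Write $x_n=(g_n,z_n,t_n)$. Whatever $f$ is, method (T) gives
$$z_{n+1}=(I-\lambda B+\lambda^2B^2)z_n,\qquad t_{n+1}=\lambda^2Bz_n.$$
Put $D_j=j^{-1/2}$ if $p>2$, and $D_j=j^{-1}$ if $p<2$. Let $\omega_j=2\pi2^{-j}$. Take $x_0=(h,z_0,0)$, where the $j$th block of $z_0$ is a multiple of $(\cos l\omega_j)_l$ of norm $D_j$.

The vector $(\operatorname{Re}(ae^{il\omega_j}))_l$, $a\in\mathbb C$, has norm comparable to $|a|2^{j/p}$. On these vectors, $B$ multiplies $a$ by $1-e^{i\omega_j}$. The iteration therefore multiplies $a$ by a number $\zeta_j$ with
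$$\log\zeta_j=i\lambda\omega_j-\tfrac12(\lambda+\lambda^2)\omega_j^2+O(\omega_j^3).$$
For large $j$ and some $c'>0$ depending on $\lambda$, it follows that
$$c'\le|\zeta_j|^n\le1\quad(n\le4^j),\qquad|1-\zeta_j^l|\ge c'2^{-j}\quad(l\ge1).$$
For the last bound, use the argument of $\zeta_j^l$ when $l\le2^j$ and its modulus otherwise.

Put $\sigma_n=c''D_j2^{-j}$ for $4^{j-1}<n\le4^j$ and large $j$, and put $\sigma_n=0$ for the remaining $n$. If $c''>0$ is small enough, then
$$\|t_n\|\ge\sigma_n,\qquad\|z_n-z_m\|\ge2\sigma_n\quad(m\ne n),\qquad\sum_n\sigma_n^q=\infty.$$
Thus the values $f(z,0)=0$ and $f(z_n,t_n)=f_n:=(-1)^n\sigma_n$ define a 1-Lipschitz function. Extend it by McShane's theorem.

Write $g_n=a_nh+w_nh'$, and let $g_n'=a_n'h+w_n'h'$ be the first component of $y_{n+1}$. The iteration gives $a_n'\ge a_n\ge1$ and
$$w_n'=(1-\lambda)w_n-\lambda f_n,\qquad w_{n+1}=w_n-\lambda w_n',\qquad a_{n+1}=a_n+\lambda(\|g_n'\|-a_n').$$
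Suppose that $\{x_n\}$ is bounded. Then $\{g_n'\}$ is bounded, so the last identity and (3.23) give $\sum|w_n'|^q<\infty$. The first two identities then give $\sum|f_{n+1}-f_n|^q<\infty$. This is impossible, since $|f_{n+1}-f_n|\ge\sigma_n$. □

## 4. Application

A mapping $T:C\to C$ is *pseudocontractive* if $I-T$ is accretive. The fixed point theorem in [3] requires $I-T$ to be strongly accretive. For weak convergence, Theorem 3.3 removes this requirement.

**Theorem 4.1.** *Let $X$, $C$ and $c$ be as in Theorem 3.3. Let $T:C\to C$ be an $L$-Lipschitz pseudocontraction with a fixed point, and let $0<\lambda(1+L)\le c$. Then* (1.3), *with $A=I-T$ and predictor* (R), *converges weakly to a fixed point of $T$. If $C$ is compact, the convergence is strong.*

*Proof.* The mapping $A$ is accretive and $(1+L)$-Lipschitz. Taking $x=Tx^*$ in (1.2) shows that $S(C,A)$ is the fixed point set of $T$. Apply Theorem 3.3(i). The last assertion holds because $y_n\in C$ and $y_n-x_n\to0$. □

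The same proof also applies to operator inclusions.

**Theorem 4.2.** *Let $X$ and $c$ be as in Theorem 3.3. Let $A:X\to X$ be $L$-Lipschitz, let $B$ be $m$-accretive, and suppose that $A+B$ is accretive and has a zero. Let $0<\lambda L\le c$. Given $x_0\in X$, put $u_1=u_2=x_0$, put $u_n=2y_{n-1}-y_{n-2}$ for $n\ge3$, and define*
$$y_n=(I+\lambda B)^{-1}(x_{n-1}-\lambda Au_n),\qquad x_n=y_n-\lambda(Ay_n-Au_n).$$
*Then $\{x_n\}$ converges weakly to a zero of $A+B$.*

*Proof.* The operator $M=\lambda(A+B)$ is $m$-accretive, because $y\mapsto(I+\lambda B)^{-1}(x-\lambda Ay)$ is a contraction for every $x$. Translate a zero of $M$ to the origin. Then $x_{n-1}-x_n\in My_n$ and $\|y_n\|\le\|x_{n-1}\|+c\|u_n\|$, so (3.11) again implies (3.12). For $n\ge3$ we also have
$$\|y_n-x_n\|\le c\|y_n-2y_{n-1}+y_{n-2}\|.$$
These are the only properties of the iteration used in the proof of Theorem 3.3(i), so that proof applies. □
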